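# Optimal States of the Nonlinear Cattaneo Model Are Shock-Free for Small Delay Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking-type optimal control problem for the Cattaneo model with temperature-dependent heat capacity and conductivity, coupled to the $P_1$ approximation of radiative transfer. The state equation is a quasilinear hyperbolic system whose solutions can contain shocks, and we minimize over all $L^2$ controls and all their entropy solutions. We consider convex or $C^{1,1}$ domains in at most three dimensions, Dirichlet conditions, regular data of arbitrary size, positive control costs, and no control constraints. For all sufficiently small delay times $\tau$ we prove that an optimal control exists, that every optimal state is a classical solution, and that the first order optimality conditions hold. No uniqueness or second order condition is assumed. As $\tau\to0$, the optimal values converge linearly to the one for the quasilinear heat equation. Under a quadratic growth condition, so do the optimal states and controls. For a dense set of desired states, this condition holds and the optimal control is unique for small $\tau$.

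## 1. Introduction

Cattaneo's law [1] lets the heat flux follow the temperature gradient with a delay time $\tau$, so that heat travels at finite speed. It has been used, e.g., in models of laser-induced thermotherapy [2]. Blauth, Pinnau, Andres, and Totzeck [3] proved that optimal controls of the linear Cattaneo equation converge linearly to those of the heat equation as $\tau\to0$, and they proposed the nonlinear coupling with radiation for further study.

We treat this coupling together with temperature-dependent material laws. The model reads

$$
\begin{aligned}
e(y)'+\operatorname{div}q+\sigma\,(b(y)-\rho)&=Bu &&\text{in } Q:=(0,T)\times\Omega,\\
\tau q'+q+\nabla y&=0&&\text{in }Q,\\
-\gamma\Delta\rho+\rho&=b(y)&&\text{in }Q,\\
y=\rho&=0&&\text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0,\qquad q(0)&=-\nabla y_0&&\text{in }\Omega .
\end{aligned}\tag{1.1}
$$

Here a prime is a time derivative, $y$ is the transformed temperature, $e(y)$ the internal energy, $q$ the heat flux, $b(y)$ the emission, and $\rho$ the radiative energy. The control $u$ acts through an operator $B$, for instance a smooth cut-off function. For $\tau=0$, the first two equations reduce to the quasilinear heat equation

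$$
e(y)'-\Delta y+\sigma\,(b(y)-\rho)=Bu. \tag{1.2}
$$

**Remark 1.1.** Let $\vartheta$ be the temperature, $\vartheta_b>0$ its boundary value, $c(\vartheta)$ the heat capacity, and $k(\vartheta)$ the conductivity. Then (1.1) arises from $y=\int_{\vartheta_b}^{\vartheta}k$, $e(y)=\int_{\vartheta_b}^{\vartheta}c$, and $b(y)=\vartheta^4-\vartheta_b^4$. Our assumptions cover all smooth positive $c$ and $k$ which are constant outside a bounded interval. Below some positive temperature, $\vartheta^4$ is continued smoothly, with positive derivative, to $-\vartheta^4$.

For $\tau\ge0$ we consider the problem

$$
\min_{(y,u)}\ J(y,u)=\frac12\|y-y_d\|_{L^2(Q)}^2+\frac\lambda2\|u\|_{L^2(Q)}^2\quad\text{s.t. } u\in L^2(Q),\ y\text{ is an entropy solution of (1.1).}\tag{1.3}
$$

If $e$ is nonlinear and $\tau>0$, the wave speed depends on $y$ and shocks can occur. In several space dimensions there is no general existence or uniqueness theory for entropy solutions of such systems. Hence no control-to-state map on $L^2(Q)$ is available and, following Lions [4], we minimize over pairs. The direct method does not apply either, since the entropy bound gives no compactness for fixed $\tau$.

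Under Assumption 2.1 we prove the following for all $\tau\in(0,\tau_0]$, where $\tau_0$ depends on the data.

1. Problem (1.3) has a solution. Every optimal state is a classical solution of (1.1) and satisfies the first order optimality conditions (Theorem 3.2).
2. The optimal values converge linearly as $\tau\to0$. If the limit problem has quadratic growth, so do the optimal states and controls (Theorem 3.3).
3. For a dense set of desired states, quadratic growth holds and the solution of (1.3) is unique (Theorems 3.5 and 3.6).

The first statement is the main result. It holds although admissible states with shocks can lie arbitrarily close to the optimum (Section 4).

**Remark 1.2.** For $e(y)=y$, $\sigma=0$, and $B=I$, system (1.1) gives $\tau y''+y'-\Delta y=u+\tau u'$. The equation in [3] does not contain $\tau u'$. There, the conditions $y'(0)=\Delta y_0+u(0)$ and $-p'(T)=y(T)-y_d(T)$ for the state and the adjoint state are enforced through the data, the admissible set, and a terminal cost. In the flux form (1.1) they hold automatically. On the other hand, [3] treats constrained controls and Lipschitz domains, which we do not.

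Optimality conditions in the presence of shocks have been derived in one space dimension under structural assumptions on the solution [5, 6], and optimal states of scalar balance laws can contain shocks [7]. Vanishing relaxation has been studied for optimal control of a well-posed semilinear phase field system [8], and locally in time for a nonlinear Cattaneo model without control [9]. Casas and Wachsmuth [10] showed that unconstrained $L^2$ optimal controls of semilinear parabolic equations are bounded. We are not aware of an earlier existence and regularity theorem for optimal entropy solutions of a multidimensional quasilinear hyperbolic system with $L^2$ controls.

Our stability estimate uses the relative entropy of Dafermos and DiPerna [11, 12], as adapted to diffusive limits by Lattanzio and Tzavaras [13]. Strong solutions are constructed by time differentiation and elliptic regularity, as in Dafermos and Hrusa [14]. The new step is a replacement argument of Lyapunov–Schmidt type. Given a nearly optimal entropy solution, we keep finitely many modes of its control and determine the others from the optimality system. The resulting state is smooth, and the cost decreases strictly unless nothing has changed.

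Section 1.1 fixes the notation. Section 2 treats entropy solutions and the limit problem, and Section 3 contains the main results. An example follows in Section 4 and a conclusion in Section 5. The longer regularity proofs are given in Appendices A and B.

### 1.1. Preliminaries & Notations

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the integral pairing of $L^2(\Omega)$, with an index $Q$ for $L^2(Q)$, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. We abbreviate $L^r(X)=L^r(0,T;X)$, and similarly $H^k(X)$. Dots denote derivatives of functions on $\mathbb R$, and
$$F(y|\bar y)=F(y)-F(\bar y)-\dot F(\bar y)(y-\bar y).$$
Constants $c,C>0$ may depend on the data, but not on $\tau\in[0,1]$.

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain which is convex or of class $C^{1,1}$. Put $A=-\Delta$, $V=H^1_0(\Omega)$, and $D=H^2(\Omega)\cap V$, with $\|w\|_V=\|\nabla w\|$ and $\|w\|_D=\|Aw\|$. Then $A\colon D\to L^2(\Omega)$ is an isomorphism [15], and multiplication by an $H^2$ function is bounded on $V$ and on $D$. We set
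$$W=H^1(L^2)\cap L^2(D),\qquad Z=H^1(V),\qquad Y_0=H^2(L^2)\cap H^1(D).$$
We use the embedding $W\hookrightarrow C([0,T];V)$ and the interpolation inequalities
$$\|w\|_\infty^2\le C\|w\|_V\|w\|_D,\qquad \|w\|_Z\le C\|w\|_Q^{1/4}\|w\|_{Y_0}^{3/4}.\tag{1.4}$$

For a function $w$ with a given initial value, $\Lambda_\tau w$ is the solution of $\tau\theta'+\theta=w$, $\theta(0)=w(0)$, and $\Lambda_0=I$. The initial value is $y_0$ for states and zero for differences of states. In the latter case $\Lambda_\tau$ is the convolution with $\tau^{-1}\exp(-t/\tau)$, hence a contraction on every $L^r(X)$. Its adjoint $\Lambda_\tau^*$ is obtained by time reversal. For $w\in H^1(D)$ we have
$$\|w-\Lambda_\tau w\|_{L^2(D)}\le\tau\|w'\|_{L^2(D)},\tag{1.5}$$
and the same holds for $\Lambda_\tau^*$ if $w(T)=0$.

Let $\varphi_k$ be the eigenfunctions of $A$. We denote by $\Pi_N$ the orthogonal projection in $L^2(Q)$ onto
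$$E_N=\operatorname{span}\{\cos(j\pi t/T)\,\varphi_k:\ 0\le j\le N,\ 1\le k\le N\}.$$
It is also an orthogonal projection in $Z$.

## 2. The State Equations and Optimal Control

The following assumption is in force throughout.

**Assumption 2.1.** Let $\Omega$ be as above, $T,\lambda,\gamma>0$, and $\sigma\ge0$. The functions $e,b\in C^\infty(\mathbb R)$ vanish at zero and satisfy
$$0<a_-\le\dot e\le a_+,\qquad|\ddot e|\le C,\qquad\dot b\ge0,\qquad|\ddot b(s)|\le C(1+s^2),\qquad s\,b(s)\ge c|s|^5 .$$
The operators $B$ and $B^*$ are bounded on $L^2(\Omega)$, $V$, and $D$. Finally, $y_0,Ay_0\in D$ and $y_d\in H^3(D)$.

### 2.1. Entropy Solutions of the Cattaneo System

With $K=(I+\gamma A)^{-1}$, the radiative term equals
$$R(y)=\sigma(I-K)b(y).$$
If $\sigma=0$, all terms containing $\sigma$ are omitted below. The kernel of $K$ is symmetric and nonnegative. Comparison with $1-\cosh(x_1/\sqrt\gamma)/\cosh(\ell/\sqrt\gamma)$ for large $\ell$ gives $K1\le\kappa<1$. Thus $K$ has norm at most $\kappa$ on every $L^r(\Omega)$.

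Let $\psi$ be nondecreasing and Lipschitz with $\psi(0)=0$. Integrating $(\psi(w(x))-\psi(w(\tilde x)))\,(b(w(x))-b(w(\tilde x)))\ge0$ against the kernel yields
$$(\psi(w),R(w))\ge\sigma(1-\kappa)\,(\psi(w),b(w))\qquad\text{for }w\in L^5(\Omega).\tag{2.1}$$

The flux law, with its initial and boundary conditions, says that $q=-\nabla\theta$, where $\theta=\Lambda_\tau y$ takes values in $V$. We put $\eta(s)=\int_0^s r\,\dot e(r)\,dr$.

**Definition 2.2.** A function $y\in L^\infty(L^2)$ is a *weak solution* with source $f\in L^2(Q)$ if $\sigma|y|^5\in L^1(Q)$, $\theta=\Lambda_\tau y\in L^2(V)$, and
$$e(y)'+A\Lambda_\tau y+R(y)=f\ \text{ in }L^1(V^*),\qquad e(y)(0)=e(y_0).\tag{2.2}$$
It is an *entropy solution* if, in addition, for almost every $t$,
$$\int_\Omega\eta(y(t))+\frac\tau2\|\theta(t)\|_V^2+\int_0^t\Big(\|\theta\|_V^2+(R(y)-f,y)\Big)\le\int_\Omega\eta(y_0)+\frac\tau2\|y_0\|_V^2 .\tag{2.3}$$
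A pair $(y,u)$ is *admissible* if $y$ is an entropy solution with source $Bu$.

Only the entropy inequality integrated over $\Omega$ is required. Solutions in $W$ satisfy it with equality.

The next lemma compares an entropy solution with a regular function. Parts (b) and (c) show that their difference is smoothed as in a parabolic equation, up to an error of order $\sqrt\tau$.

**Lemma 2.3.** *Let $\tau\in[0,1]$, and let $y$ be an entropy solution with source $f$. Let $\|\bar y\|_{H^1(D)}\le H$ and $\bar y(0)=y_0$. Put*
$$z=y-\bar y,\qquad g=f-e(\bar y)'-A\Lambda_\tau\bar y-R(\bar y),$$
$$\mathcal D(z)=\|z\|_{L^\infty(L^2)}^2+\|\Lambda_\tau z\|_{L^2(V)}^2+\sigma\|z\|_{L^5(Q)}^5 .$$
*Then the following holds with $C=C(H)$.*

*(a) We have $\mathcal D(z)\le C\sup_t\int_0^t(g,z)$ and $\mathcal D(z)\le C\|g\|_Q^2$.*

*(b) For $h\in(0,1]$ with $h\ge\tau$, the function $\xi=\Lambda_hz$ satisfies*
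$$\|\xi\|_{L^2(V)}+h^{1/2}\|\xi'\|_Q+h^{-1/2}\|z-\xi\|_Q\le C\|g\|_Q .$$

*(c) For $\varepsilon>0$ there are $N_\varepsilon$ and $\tau_\varepsilon>0$, depending on $\varepsilon$ and $H$, such that for $N\ge N_\varepsilon$, $\tau\le\tau_\varepsilon$, and all $t$,*
$$\|(I-\Pi_N)z\|_Q+\|(I-\Pi_N)(1_{(0,t)}B^*z)\|_Q\le\varepsilon\|g\|_Q .$$

*Proof.* (a) Let $\bar\theta=\Lambda_\tau\bar y$ and $\zeta=\theta-\bar\theta$. The relative entropy is
$$\mathcal E=\Big[\int_\Omega\eta(y)+\frac\tau2\|\theta\|_V^2\Big]+\Big[\int_\Omega\big(\bar ye(\bar y)-\eta(\bar y)\big)+\frac\tau2\|\bar\theta\|_V^2\Big]-\Big[(e(y),\bar y)+\tau(\theta,A\bar\theta)\Big].$$
It equals $\int_\Omega\int_{\bar y}^y(s-\bar y)\dot e(s)\,ds+\frac\tau2\|\zeta\|_V^2$, so that $\mathcal E\ge\frac{a_-}2\|z\|^2$. The first bracket is controlled by (2.3). The other two are absolutely continuous, with derivatives
$$(e(\bar y),\bar y')+(\bar y-\bar\theta,A\bar\theta)\qquad\text{and}\qquad(e(y),\bar y')+(f-R(y),\bar y)+(y-2\theta,A\bar\theta).$$
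Combining these and using the definition of $g$ gives, for almost every $t$,
$$\mathcal E(t)+\int_0^t\Big(\|\zeta\|_V^2+(R(y)-R(\bar y),z)\Big)\le\int_0^t\Big((g,z)-(e(y|\bar y),\bar y')\Big).$$
Since $\bar y$ is bounded, $|b(y)-b(\bar y)-b(z)|\le C(|z|+|z|^3)$. By (2.1) and Young's inequality,
$$(R(y)-R(\bar y),z)\ge c\sigma\|z\|_5^5-C\sigma(\|z\|^2+\|z\|_4^4)\ge\tfrac c2\sigma\|z\|_5^5-C\|z\|^2 .$$
Moreover, $|e(y|\bar y)|\le Cz^2$ and $\bar y'$ is bounded in $L^2(L^\infty)$. Gronwall's lemma gives the first estimate, which implies the second.

(b) We have $\xi=\frac\tau h\zeta+(1-\frac\tau h)\Lambda_h\zeta$ and $z-\xi=h\xi'$. Hence (a) gives
$$\|\xi\|_{L^\infty(L^2)}^2+\|\xi\|_{L^2(V)}^2+\sigma\|\xi\|_{L^5(Q)}^5\le C\|g\|_Q^2 .$$
The function $w=e(y)-e(\bar y)$ solves $w'=g-A\zeta-R(y)+R(\bar y)$. We test with $\xi$, which is justified by mollifying $\xi$ in time. Since $|b(y)-b(\bar y)|\le C(|z|+z^4)$, we obtain
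$$(w,\xi')_Q=(w(T),\xi(T))-\int_0^T\langle w',\xi\rangle\le C\|g\|_Q^2 .$$
Put $\tilde w=e(\bar y+\xi)-e(\bar y)$. The monotonicity of $e$ gives $(w-\tilde w)\xi'\ge a_-h|\xi'|^2$. The function $\Gamma=\int_0^\xi(e(\bar y+s)-e(\bar y))\,ds$ is nonnegative, vanishes at $t=0$, and satisfies $|\Gamma'-\tilde w\xi'|\le C|\bar y'|\xi^2$. Therefore $(\tilde w,\xi')_Q\ge-C\|g\|_Q^2$. Altogether, $h\|\xi'\|_Q^2\le C\|g\|_Q^2$.

(c) By (a) we may assume $g\neq0$. Choose $h=\tau_\varepsilon$ so small that $z-\xi$ contributes at most $\frac\varepsilon2\|g\|_Q$. By (b), $\xi/\|g\|_Q$ lies in a fixed bounded subset of $H^1(Q)$. Thus $\xi/\|g\|_Q$ and $1_{(0,t)}B^*\xi/\|g\|_Q$ lie in a fixed compact subset of $L^2(Q)$, on which $\Pi_N\to I$ uniformly. ∎

In particular, a solution in $H^1(D)$ is the only entropy solution for its source.

### 2.2. Well-Posedness of the Heat Equation

**Lemma 2.4.** *Let $a$ be measurable with $a_-\le a\le a_+$. Let $\mathcal N(t)\colon V\to L^2(\Omega)$ be a strongly measurable family of linear operators with $\|\mathcal N(\cdot)\|\in L^2(0,T)$. For $f\in L^2(Q)$ and $w_0\in V$, the problem*
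$$aw'+Aw+\mathcal Nw=f,\qquad w(0)=w_0,$$
*has a unique solution in $W$. It satisfies $\|w\|_W\le C(\|f\|_Q+\|w_0\|_V)$, where $C$ depends on $a$ and $\mathcal N$ only through $a_\pm$ and a bound for $\int_0^T\|\mathcal N\|^2$.*

*Proof.* Testing with $w'$ and Gronwall's lemma bound $w$ in $H^1(L^2)\cap L^\infty(V)$. The equation then bounds $Aw$. Existence follows by the method of continuity, starting from $a=a_-$ and $\mathcal N=0$. ∎

If $y\in W$ and $|\beta|\le C(1+|y|^3)$, then $\beta\in L^2(L^3)$, because $\|y^3\|_3\le\|y\|_6^2\|y\|_\infty$. Hence $\beta(I-K)$ and $(I-K)\beta$ are possible choices of $\mathcal N$.

**Theorem 2.5.** *For $\tau=0$ and $u\in L^2(Q)$ there is exactly one weak solution $G_0(u)$ with source $Bu$. The map $G_0$ takes bounded subsets of $L^2(Q)$ to bounded subsets of $W$.*

*Proof.* See Appendix A.1. ∎

### 2.3. Optimal Control Problems

Let $m_\tau$ be the infimum of $J$ over the admissible pairs. Let $\mathcal S$ be the set of optimal controls for $\tau=0$. Distances to $\mathcal S$ are taken in $L^2(Q)$. The adjoint equation for a state $y$ is
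$$-\dot e(y)p'+A\Lambda_\tau^*p+\sigma\dot b(y)(I-K)p=y-y_d,\qquad p(T)=0 .\tag{2.4}$$
For $\tau=0$ and $y=G_0(u)$ it has a unique solution $P_0(u)\in W$ by Lemma 2.4. We write $\hat J_0(u)=J(G_0(u),u)$.

**Lemma 2.6.** *Let $\tau\in[0,1]$, and let $(y,u)$ and $(\bar y,\bar u)$ be admissible. Suppose that $\bar y$ and an adjoint state $\bar p$ for $\bar y$ have norm at most $H$ in $Y_0$. Then $z=y-\bar y$ and $v=u-\bar u$ satisfy*
$$J(y,u)-J(\bar y,\bar u)=(\lambda\bar u+B^*\bar p,v)_Q+\frac\lambda2\|v\|_Q^2+\frac12\|z\|_Q^2+r,\tag{2.5}$$
*where*
$$r=\int_Q\Big(e(y|\bar y)\,\bar p'-\sigma\,b(y|\bar y)\,(I-K)\bar p\Big),\qquad|r|\le C(H)\,\mathcal D(z).$$

*Proof.* Test the difference of the state equations with $\bar p$, and (2.4) with $z$. This gives $(\bar y-y_d,z)_Q=(Bv,\bar p)_Q+r$, and (2.5) follows by expanding $J$. The bound on $r$ uses $|e(y|\bar y)|\le Cz^2$ and $|b(y|\bar y)|\le C(z^2+z^4)\le C(z^2+|z|^5)$. ∎

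**Lemma 2.7.** *Let $0\le\tau_n\to0$, and let $(y_n,u_n)$ be admissible for $\tau_n$ with $\limsup J(y_n,u_n)\le m_0$. Then a subsequence of $(u_n)$ converges in $L^2(Q)$ to an element of $\mathcal S$. In particular, $\mathcal S$ is nonempty and compact.*

*Proof.* The controls are bounded. We apply Lemma 2.3 with $\bar y\equiv y_0$. By (b), $(y_n)$ is relatively compact in $L^2(Q)$ and $y_n-\Lambda_{\tau_n}y_n\to0$. Along a subsequence, $u_n\rightharpoonup u$, $y_n\to y$, and $\Lambda_{\tau_n}y_n\rightharpoonup y$ in $L^2(V)$. The $L^5$ bound gives $R(y_n)\to R(y)$ in $L^1(Q)$. Hence $y=G_0(u)$, and
$$m_0\le J(y,u)\le\liminf J(y_n,u_n)\le\limsup J(y_n,u_n)\le m_0 .$$
Thus $u\in\mathcal S$ and $\|u_n\|_Q\to\|u\|_Q$, so the convergence is strong. The last assertion is the case $\tau_n=0$. ∎

**Theorem 2.8.** *The functional $\hat J_0$ is Gâteaux differentiable on $L^2(Q)$ with gradient $\lambda u+B^*P_0(u)$. For $u^*\in\mathcal S$, $y^*=G_0(u^*)$, and $p^*=P_0(u^*)$ we have*
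$$\lambda u^*+B^*p^*=0,\qquad\|u^*\|_{Y_0}+\|y^*\|_{Y_0}+\|p^*\|_{Y_0}\le C .$$
*The constant is uniform in $u^*\in\mathcal S$ and for $y_d$ in bounded subsets of $H^3(D)$.*

*Proof.* See Appendix A.2. ∎

From now on, $y^*$ and $p^*$ denote the state and the adjoint state of a given $u^*\in\mathcal S$.

## 3. Asymptotic Analysis

### 3.1. Strong Solutions for Regular Controls

We solve (1.1) in a class with three time derivatives. These need not be bounded uniformly in $\tau$, because of layers at $t=0$ and $t=T$. We therefore use the spaces $X_\tau$ and $Y_\tau$ defined by the weighted norms
$$
\begin{aligned}
\|f\|_{X_\tau}&=\|f\|_Z+\tau\|f''\|_Q+\tau^2\|f'''\|_Q+\operatorname*{ess\,sup}_t\big(\tau^{1/2}\|f\|_D+\tau^{1/2}\|f'\|+\tau\|f'\|_V+\tau^{3/2}\|f''\|\big),\\
\|w\|_{Y_\tau}&=\|w\|_{Y_0}+\tau\|w'''\|_Q+\operatorname*{ess\,sup}_t\big(\tau^{1/2}\|w'\|_D+\tau^{1/2}\|w''\|+\tau\|w''\|_V+\tau^{3/2}\|w'''\|\big).
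\end{aligned}
$$
Sources are measured in $X_\tau$ and solutions in $Y_\tau$. A termwise comparison shows that
$$\|w\|_{X_\tau}\le\|w\|_Z+C\tau^{1/2}\|w\|_{Y_\tau}.\tag{3.1}$$
The solution has no more time derivatives in $L^2(Q)$ than the source. The small factor in (3.1) takes the place of such a gain.

For $w\in Y_0$, we extend $w$ in time by higher order reflection, mollify it on the scale $\tau$, and add a time-independent function to restore the initial value. By Young's convolution inequality, the result $w^\sharp$ satisfies
$$w^\sharp(0)=w(0),\qquad\|w^\sharp\|_{Y_\tau}+\tau^{-1}\|w^\sharp-w\|_{L^\infty(L^2)}\le C\|w\|_{Y_0}.\tag{3.2}$$

Fix $M=4+\sup_{u^*\in\mathcal S}\|u^*\|_Z$. For $\delta\in(0,1]$ we set
$$U_\tau(u^*)=\{u:\ \|u\|_{X_\tau}\le M,\ \|u-u^*\|_Q\le\delta\},\qquad U_\tau=\bigcup_{u^*\in\mathcal S}U_\tau(u^*).$$
These sets are compact in $L^2(Q)$, and $U_\tau(u^*)$ is convex. By (1.4), (3.1), and (3.2), it contains $(u^*)^\sharp$ for small $\tau$, uniformly in $u^*$.

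**Theorem 3.1.** *There are $\delta,\tau_0,H,C>0$ such that the following holds for $0<\tau\le\tau_0$. Every $u\in U_\tau$ has a state $G_\tau(u)$ and an adjoint state $P_\tau(u)$ of norm at most $H$ in $Y_\tau$. They are unique and depend continuously on $u$ in $L^2(Q)$. If $\|\tilde u-u\|_Q\le1$, then*
$$\|G_\tau(u)-G_0(\tilde u)\|_W+\|P_\tau(u)-P_0(\tilde u)\|_W\le C(\tau+\|u-\tilde u\|_Q).\tag{3.3}$$

*Proof.* See Appendix B. ∎

The theorem remains true with the same $H$ and $C$ if $\delta$ and $\tau_0$ are decreased. On $U_\tau$ we write $\hat J_\tau(u)=J(G_\tau(u),u)$.

### 3.2. Existence and Regularity of the Optimal States

**Theorem 3.2.** *Let Assumption 2.1 hold. There are $\tau_0,C>0$ such that problem (1.3) has a solution for every $\tau\in(0,\tau_0]$. For every solution $(y_\tau^*,u_\tau^*)$ there is a solution $p_\tau^*$ of (2.4) with*
$$\lambda u_\tau^*+B^*p_\tau^*=0,\qquad\|u_\tau^*\|_{Y_\tau}+\|y_\tau^*\|_{Y_\tau}+\|p_\tau^*\|_{Y_\tau}\le C .$$
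*The state $y_\tau^*$ is the only entropy solution for the control $u_\tau^*$. It is continuous on $\overline Q$, and both $y_\tau^*$ and its heat flux belong to $C^1([0,T]\times\Omega)$.*

*Proof.* We decrease $\tau_0$ finitely many times.

*Step 1: Choice of the constants.* By (3.3) and (1.4), we can fix $\delta$ so small that
$$\|B^*(P_\tau(\bar u)-p^*)\|_Z\le\lambda\qquad\text{for all }u^*\in\mathcal S,\ \bar u\in U_\tau(u^*).\tag{3.4}$$
Let $\varepsilon>0$ be a number depending only on $H$ and the data, specified in Step 3. Since $Z$ is compactly embedded in $L^2(Q)$, we can fix $N\ge N_\varepsilon$ such that $\|(I-\Pi_N)w\|_Q\le\frac\delta4\|w\|_Z$ for all $w\in Z$. We then fix $\delta_1\le\delta/4$ such that $\|w\|_Q\le\delta_1$ implies $\|\Pi_Nw\|_Z\le1$.

By Lemma 2.7 there is $\varepsilon_0>0$ such that, for small $\tau$, every admissible pair with
$$J(y,u)\le m_0+\varepsilon_0\tag{3.5}$$
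satisfies $\operatorname{dist}(u,\mathcal S)\le\delta_1$. By (3.2) and (3.3), we also have
$$m_\tau\le\hat J_\tau((u^*)^\sharp)\le m_0+C\tau<m_0+\varepsilon_0 .\tag{3.6}$$

*Step 2: Replacement of the control.* Let $(y,u)$ be admissible with (3.5), and choose $u^*\in\mathcal S$ with $\|u-u^*\|_Q\le\delta_1$. For $\bar u\in U_\tau(u^*)$ define
$$
\begin{aligned}
\Phi(\bar u)&=\Pi_Nu-\lambda^{-1}(I-\Pi_N)B^*P_\tau(\bar u)\\
&=u^*+\Pi_N(u-u^*)-\lambda^{-1}(I-\Pi_N)B^*(P_\tau(\bar u)-p^*).
\end{aligned}
$$
The second line and (3.4) give $\|\Phi(\bar u)-u^*\|_Q\le\delta/2$ and $\|\Phi(\bar u)\|_Z\le M-2$. By the first line, $\Phi(\bar u)$ differs from $-\lambda^{-1}B^*P_\tau(\bar u)$ by a bounded element of $E_N$. Hence $\|\Phi(\bar u)\|_{Y_\tau}\le C(N)$, and (3.1) gives $\|\Phi(\bar u)\|_{X_\tau}\le M-1$ for small $\tau$.

Thus $\Phi$ maps $U_\tau(u^*)$ continuously into itself. Schauder's theorem provides a fixed point $\bar u$. It satisfies
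$$\Pi_N(u-\bar u)=0,\qquad\lambda\bar u+B^*P_\tau(\bar u)\in E_N,\qquad\|\bar u\|_{X_\tau}\le M-1,\qquad\|\bar u-u^*\|_Q\le\tfrac\delta2 .\tag{3.7}$$

*Step 3: The replacement lowers the cost.* Put $v=u-\bar u$ and $z=y-G_\tau(\bar u)$. By (3.7), the first term on the right of (2.5) vanishes. Since $\Pi_Nv=0$, Lemma 2.3(c) gives
$$\int_0^t(Bv,z)=\big(v,(I-\Pi_N)(1_{(0,t)}B^*z)\big)_Q\le\varepsilon\|B\|\,\|v\|_Q^2 .$$
Lemma 2.3(a) now yields $|r|\le C(H)\,\varepsilon\|v\|_Q^2$. We choose $\varepsilon$ such that $C(H)\varepsilon\le\lambda/4$ and obtain
$$J(y,u)\ge\hat J_\tau(\bar u)+\frac\lambda4\|u-\bar u\|_Q^2 .\tag{3.8}$$

*Step 4: Existence and optimality conditions.* By (3.6) and (3.8), $m_\tau=\inf_{U_\tau}\hat J_\tau$. This infimum is attained, as $\hat J_\tau$ is continuous and $U_\tau$ is compact.

Let $(y,u)$ be any optimal pair. Then (3.8) forces $u=\bar u$, and Lemma 2.3(a) shows that $y=G_\tau(u)$ is the only entropy solution for $u$. Put $g=\lambda u+B^*P_\tau(u)\in E_N$. By (3.7), $u-sg\in U_\tau$ for small $s>0$. Lemmas 2.3 and 2.6 give
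$$0\le\hat J_\tau(u-sg)-\hat J_\tau(u)\le-s\|g\|_Q^2+Cs^2\|g\|_Q^2 .$$
Hence $g=0$, which also gives the bound for $u$ in $Y_\tau$.

*Step 5: Classical regularity.* Since $y\in Y_\tau$, both $y$ and $y'$ are continuous on $\overline Q$. By Lemma B.1, $\theta=\Lambda_\tau y$ satisfies
$$A\theta=Bu-R(y)-e(y)'\in L^\infty(D)\cap W^{1,\infty}(V),\qquad Ay=A\theta+\tau A\theta'\in L^\infty(V).$$
Interior elliptic regularity gives $y\in L^\infty(H^3_{\rm loc})$ and $\theta\in L^\infty(H^4_{\rm loc})$. Both are Lipschitz in time with values in $H^2$. By interpolation and $d\le3$, $\nabla y$ and $\nabla^2\theta$ are continuous in $[0,T]\times\Omega$. Since $q=-\nabla\theta$ and $\tau q'=-q-\nabla y$, the claim follows. ∎

### 3.3. Linear Convergence of the Optimal States and Optimal Controls

We say that the limit problem has *quadratic growth* if, for some $\alpha>0$,
$$\hat J_0(u)\ge m_0+\alpha\operatorname{dist}(u,\mathcal S)^2\qquad\text{whenever }\operatorname{dist}(u,\mathcal S)\le\alpha .\tag{3.9}$$

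**Theorem 3.3.** *Let Assumption 2.1 hold, let $\tau>0$ be small, and let $(y_\tau^*,u_\tau^*)$ solve (1.3). Put $d_\tau=\operatorname{dist}(u_\tau^*,\mathcal S)$. Then $d_\tau\to0$ as $\tau\to0$, uniformly over all solutions, and*
$$|m_\tau-m_0|\le C\tau,\qquad\hat J_0(u_\tau^*)-m_0\le C\tau(d_\tau+\tau).\tag{3.10}$$
*If (3.9) holds and $u^*\in\mathcal S$ is closest to $u_\tau^*$, then*
$$\|u_\tau^*-u^*\|_W+\|y_\tau^*-y^*\|_W+\|p_\tau^*-p^*\|_W\le C\tau .\tag{3.11}$$

*Proof.* Lemma 2.7 and (3.6) give $d_\tau\to0$. Put $\Theta=\hat J_0-\hat J_\tau$ on $U_\tau$. By (3.3), $|\Theta|\le C\tau$. Hence $m_0\le\hat J_0(u_\tau^*)\le m_\tau+C\tau$, and (3.6) completes the first estimate.

Let $u^*$ be closest to $u_\tau^*$, and write $u^\sharp=(u^*)^\sharp$. By (3.7), the segment from $u^\sharp$ to $u_\tau^*$ lies in $U_\tau(u^*)$. By Lemmas 2.3 and 2.6 and Theorem 2.8, $\Theta$ is differentiable along this segment with gradient $B^*(P_0(u)-P_\tau(u))$. This gradient has norm at most $C\tau$ by (3.3). Since $\hat J_\tau(u_\tau^*)\le\hat J_\tau(u^\sharp)$, we get
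$$\hat J_0(u_\tau^*)\le\hat J_0(u^\sharp)+\Theta(u_\tau^*)-\Theta(u^\sharp)\le\hat J_0(u^\sharp)+C\tau(d_\tau+\tau).$$
Lemmas 2.3 and 2.6 with zero delay and $\bar u=u^*$ give $\hat J_0(u^\sharp)\le m_0+C\tau^2$. This proves (3.10).

Under (3.9) we obtain $\alpha d_\tau^2\le C\tau(d_\tau+\tau)$, so that $d_\tau\le C\tau$. Now (3.11) follows from (3.3) and $\lambda(u_\tau^*-u^*)=-B^*(p_\tau^*-p^*)$. ∎

**Remark 3.4.** The rate is exact unless the limit state is constant in time. Indeed, let $y_\tau^*\to y^*$ with $(y^*)'\ne0$, and choose $\phi\in C_0^\infty(Q)$ with $(y^*,A\phi')_Q\neq0$. Testing
$$(e(y_\tau^*)-e(y^*))'+A(y_\tau^*-y^*)+R(y_\tau^*)-R(y^*)-B(u_\tau^*-u^*)=\tau(A\Lambda_\tau y_\tau^*)'$$
with $\phi$ gives $\|y_\tau^*-y^*\|_Q+\|u_\tau^*-u^*\|_Q\ge c\tau$ for small $\tau$.

### 3.4. Uniqueness and the Growth Condition

**Theorem 3.5.** *If $\mathcal S=\{u^*\}$ and (3.9) holds, then (1.3) has exactly one solution for all sufficiently small $\tau$.*

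*Proof.* Put $\omega=1+\ddot e(y^*)(p^*)'-\sigma\ddot b(y^*)(I-K)p^*$. Let $\mathcal Tv$ be the solution of
$$(\dot e(y^*)w)'+Aw+\sigma(I-K)(\dot b(y^*)w)=Bv$$
with zero initial value. It exists by Lemma 2.4 and is unique in $L^2(V)$ by the duality argument in Appendix A.1.

Let $0\le\tau_n\to0$. For the delay $\tau_n$, let $(\bar y_n,\bar u_n)$ be optimal with adjoint state $\bar p_n$, and let $(y_n,u_n)$ be admissible. Suppose that $0<s_n=\|u_n-\bar u_n\|_Q\to0$ and $(u_n-\bar u_n)/s_n\rightharpoonup v$. We claim that
$$\frac2{s_n^2}\big(J(y_n,u_n)-m_{\tau_n}\big)\to\lambda+\int_Q\omega\,(\mathcal Tv)^2 .\tag{3.12}$$

By (3.11) and (1.4), $\bar y_n\to y^*$ and $\bar p_n\to p^*$ in $H^1(L^\infty)$. Put $z_n=y_n-\bar y_n$. By Lemma 2.3, $\mathcal D(z_n)\le Cs_n^2$ and $(z_n/s_n)$ is relatively compact in $L^2(Q)$. The remainders $e(y_n|\bar y_n)$ and $\sigma b(y_n|\bar y_n)$ are $O(s_n^2)$ in $L^1(Q)$. Passing to the limit in the equation for $z_n/s_n$ therefore shows that $z_n/s_n\to\mathcal Tv$ in $L^2(Q)$.

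It follows that $2s_n^{-2}e(y_n|\bar y_n)\to\ddot e(y^*)(\mathcal Tv)^2$ in $L^1(Q)$. This sequence is bounded in $L^\infty(L^1)$, so it also converges in $L^2(L^1)$. The $L^1(Q)$ argument applies to $b$ on the sets $\{|z_n|\le k\}$ for every $k\ge1$. On their complements, $\sigma|b(y_n|\bar y_n)|\le C\sigma|z_n|^5/k$, which contributes at most $C/k$. Thus (2.5) gives (3.12).

Taking $\tau_n=0$ and $u_n=u^*+v/n$ in (3.12), we infer from (3.9) that
$$\lambda\|v\|_Q^2+\int_Q\omega\,(\mathcal Tv)^2\ge2\alpha\|v\|_Q^2\qquad\text{for all }v\in L^2(Q).$$
Suppose now that there are two distinct optimal controls $u_n,\bar u_n$ for a sequence $\tau_n\to0$. Along a subsequence, (3.12) holds with $\|v\|_Q\le1$ and a vanishing left-hand side. This gives the contradiction
$$0\ge\lambda(1-\|v\|_Q^2)+2\alpha\|v\|_Q^2>0 .\qquad∎$$

The hypotheses of Theorem 3.5 hold for almost every desired state in the following sense. Related generic growth results in finite dimensions are given in [16].

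**Theorem 3.6.** *Let $y_d\in H^3(D)$ and let $N$ be sufficiently large. For Lebesgue almost every $g\in E_N$ with $\|g\|_{H^3(D)}<1$, the limit problem with desired state $y_d+g$ has a unique solution and quadratic growth. In particular, such desired states are dense in $H^3(D)$.*

*Proof.* Denote the cost by $J_g$ and the optimal value by $\mu(g)$. Let $(y^*,u^*)$ be optimal, let $(y,u)$ be admissible, and put $z=y-y^*$ and $v=u-u^*$. Lemmas 2.6 and 2.3(a) give
$$J_g(y,u)-\mu(g)\ge\frac\lambda2\|v\|_Q^2-C\|v\|_Q\|z\|_Q .$$
By Lemma 2.3(c) and Young's inequality, for large $N$,
$$J_g(y,u)-\mu(g)\ge\frac\lambda4\|v\|_Q^2-C\|\Pi_Nz\|_Q^2 .\tag{3.13}$$
By Theorem 2.8, the required size of $N$ does not depend on $g$.

The function $\mu(g)-\frac12\|g\|_Q^2$ is an infimum of affine functions, hence concave on $E_N$. By Alexandrov's theorem [17], it has a second order expansion at almost every $g$. Since $\mu\ge0$, at such a point there are $\ell\in E_N$ and $C_g>0$ with
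$$\mu(g+k)\ge\mu(g)+(\ell,k)_Q-C_g\|k\|_Q^2\qquad\text{for all }k\in E_N .$$
We insert this into $J_g(y,u)\ge\mu(g+k)+(y-y_d-g,k)_Q-\frac12\|k\|_Q^2$ and maximize over $k$. This yields
$$J_g(y,u)-\mu(g)\ge c_g\|\ell+\Pi_N(y-y_d-g)\|_Q^2 .$$
The right-hand side must vanish for $y=y^*$, so it equals $c_g\|\Pi_Nz\|_Q^2$. Together with (3.13), we get $J_g(y,u)-\mu(g)\ge\alpha\|v\|_Q^2$ for some $\alpha>0$ and all $u$. ∎

## 4. An Example

We show that shocks do occur among the nearly optimal pairs. Let $d=1$ and $B=I$. Fix $\tau\in(0,\tau_0]$ and an optimal pair $(\bar y,\bar u)$, and assume that $\ddot e(\bar y(t_0,x_0))\neq0$ at some point of $Q$. Let $\chi\ge0$ be a smooth cut-off function supported close to this point, with $\chi(t_0,x_0)=1$.

For small $|\varepsilon|$, the implicit function theorem turns
$$\tau(s')^2\int_0^1\dot e\big(\bar y(t,s)-r\varepsilon\tau\chi(t,s)\,s'\big)\,dr=1,\qquad s'>0,\qquad s(t_0)=x_0,\tag{4.1}$$
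into an ordinary differential equation. Its solution is bounded in $C^2$ near $t_0$, uniformly in $\varepsilon$. Set
$$\theta=\Lambda_\tau\bar y+\varepsilon\chi\,(x-s(t))_+,\qquad y=\theta+\tau\theta',\qquad u=e(y)'-\theta_{xx}+R(y).$$
The jumps across $x=s(t)$ are $[\theta_x]=\varepsilon\chi$ and $[y]=-\varepsilon\tau\chi s'$. Hence (4.1) is the Rankine–Hugoniot condition $s'[e(y)]+[\theta_x]=0$. Consequently, $u$ is a function, and both $u-\bar u$ and $y-\bar y$ are $O(\varepsilon)$ in $L^\infty(Q)$.

The entropy production on the curve is
$$-s'\big[\eta(y)+\tfrac\tau2\theta_x^2\big]-[y\theta_x]=-\frac{s'}{12}\,\ddot e(\tilde y)\,[y]^3=\frac{(\varepsilon\tau\chi)^3(s')^4}{12}\,\ddot e(\tilde y),$$
where $\tilde y$ lies between the two traces of $y$. It is nonpositive if $\varepsilon\,\ddot e(\bar y(t_0,x_0))<0$. Thus admissible pairs with shocks converge uniformly to the optimum as $\varepsilon\to0$. By Theorem 3.2, none of them is optimal.

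## 5. Conclusion and Outlook

For small delay times, the optimal control problem for the quasilinear Cattaneo model with radiation has solutions, and all of them are classical. The proof does not require the state equation to be solvable for general controls. For a dense set of desired states, the solution is unique and converges linearly to the solution of the problem with Fourier's law.

The threshold $\tau_0$ comes from a compactness argument and is not explicit, and we make no claim for large delay times. Pointwise control constraints are not covered, because the projection onto them does not preserve $X_\tau$. The Dirichlet condition for $\rho$ enters through the invariance of $V$ and $D$ under $K$. Robin conditions and control constraints are therefore natural next questions.

## Appendix A. Proofs of Section 2

### A.1. Proof of Theorem 2.5

*A priori estimate.* Let $y$ be a weak solution, extended by $y_0$ to $t<0$. Let $\psi$ be as in (2.1) and bounded, and put $\Psi(s)=\int_0^s\psi\dot e\ge0$. As in [18], we use
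$$\big(e(y(t))-e(y(t-h))\big)\,\psi(y(t))\ge\Psi(y(t))-\Psi(y(t-h)).$$
Integrating, dividing by $h$, and letting $h\to0$ gives, for almost every $t$,
$$\int_\Omega\Psi(y(t))+\sigma(1-\kappa)\int_0^t(\psi(y),b(y))\le\int_\Omega\Psi(y_0)+\int_0^t(Bu,\psi(y)).\tag{A.1}$$
Let $b_k$ be the truncation of $b$ at $\pm k$. The choice $\psi=b_k$ and $k\to\infty$ give $\|R(y)\|_Q\le C(1+\|u\|_Q)$.

*Existence.* Let $F\colon L^2(Q)\to L^2(Q)$ be continuous with bounded range. We map $\tilde y$ to the solution of $\dot e(\tilde y)y'+Ay=F(\tilde y)$, $y(0)=y_0$. By Lemma 2.4, this map is continuous on $L^2(Q)$ and has bounded range in $W$. Schauder's theorem gives a fixed point.

We apply this with $F(y)=Bu-\sigma(I-K)b_k(y)$. Estimate (A.1) holds with $b_k$ in place of $b$. Hence the right-hand sides are bounded in $L^2(Q)$ and the solutions are bounded in $W$, uniformly in $k$. A subsequence converges weakly in $W$ and almost everywhere to a solution with $\|y\|_W\le C(1+\|u\|_Q)$.

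*Uniqueness.* Let $y_1,y_2\in W$ be solutions with sources $f_1,f_2$. Let $a$ and $\beta$ be the mean values of $\dot e$ and $\dot b$ between $y_1$ and $y_2$. For $g\in L^2(Q)$, Lemma 2.4 provides $p\in W$ with
$$-ap'+Ap+\sigma\beta(I-K)p=g,\qquad p(T)=0 .$$
Testing the difference of the equations with $p$ gives
$$(y_2-y_1,g)_Q=(f_2-f_1,p)_Q .\tag{A.2}$$
This proves uniqueness in $W$, as well as local Lipschitz dependence in $L^2(Q)$.

Without the radiative term, (A.2) holds for all weak solutions. An arbitrary weak solution $y$ therefore coincides with the fixed point for the constant map $F\equiv Bu-R(y)\in L^2(Q)$. Hence it lies in $W$. ∎

### A.2. Proof of Theorem 2.8

*Differentiability.* With $y_i=G_0(u_i)$ and $g=\frac12(y_1+y_2)-y_d$, formula (A.2) gives
$$\hat J_0(u_2)-\hat J_0(u_1)=\big(B^*p+\tfrac\lambda2(u_1+u_2),\,u_2-u_1\big)_Q .$$
Let $u_2\to u_1$. Then $a\to\dot e(y_1)$ boundedly in measure, $\beta\rightharpoonup\dot b(y_1)$ in $L^2(Q)$, and $p$ stays bounded in $W$. Every weak limit of $p$ solves (2.4), so $p\to P_0(u_1)$ in $L^2(Q)$. This gives the gradient and $\lambda u^*+B^*p^*=0$.

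*Continuity of $y^*$.* All bounds below have the asserted uniformity. Since $\frac\lambda2\|u^*\|_Q^2\le\hat J_0(0)$, the functions $y^*$ and $p^*$ are bounded in $W$. Hence so is $Bu^*$.

For $r\ge2$, take $\psi=|e_k|^{r-2}e_k$ in (A.1), where $e_k$ is the truncation of $e$ at $\pm k$. Then $\phi(t)=\|e_k(y^*(t))\|_r$ satisfies
$$\phi(t)^r\le\|e(y_0)\|_r^r+r\int_0^t\|Bu^*\|_r\,\phi^{r-1}.$$
This implies $\phi\le\|e(y_0)\|_r+\|Bu^*\|_{L^1(L^r)}$. Letting $k,r\to\infty$ bounds $y^*$ in $L^\infty(Q)$.

Put $a=\dot e(y^*)$ and $F=Bu^*-R(y^*)$. Then $F$ is bounded in $L^\infty(L^6)\cap H^1(L^2)$, and $w=e(y^*)$ solves $w'-\operatorname{div}(a^{-1}\nabla w)=F$. Its boundary values vanish and its initial value is Hölder continuous. The De Giorgi–Nash estimate [19, Theorem III.10.1] bounds $w$ in a Hölder space on $\overline Q$. Thus $a$ lies in a fixed compact subset of $C(\overline Q;[a_-,a_+])$.

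*Integrability of $(y^*)'$.* We use two results on maximal regularity. First, the generator of a symmetric sub-Markovian semigroup has maximal $L^4$ regularity on $L^4$ [20]. Second, maximal regularity passes from the frozen operators to a time-dependent family which has a common domain and is continuous in the operator norm on that domain [21].

For fixed $t$, the operator $-a(t)^{-1}A$ generates such a semigroup with respect to the measure $a(t)\,dx$. Its domain in $L^4$ is $D_4=\{w\in V:Aw\in L^4\}$. Hence
$$\partial_t+a^{-1}A\colon\ \{w\in W^{1,4}(L^4)\cap L^4(D_4):w(0)=0\}\to L^4(Q)$$
is an isomorphism. It depends continuously on $a\in C(\overline Q;[a_-,a_+])$, so the inverses are uniformly bounded on compact sets. We apply this to the equation for $y^*-y_0$ and use the uniqueness in Lemma 2.4. It follows that $(y^*)'$ and $a'$ are bounded in $L^4(Q)$.

*Differentiation in time.* Lemma 2.4, with $\mathcal N=a'$, gives $\phi\in W$ with
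$$a\phi'+A\phi+a'\phi=F',\qquad\phi(0)=(F(0)-Ay_0)/\dot e(y_0)\in V .$$
Integration in time and uniqueness show that $y^*=y_0+\int_0^t\phi$. Thus $y^*$ is bounded in $Y_0$.

The same argument applies to $p^*$ after time reversal. Indeed, $y^*-y_d-\sigma\dot b(y^*)(I-K)p^*$ is bounded in $H^1(L^2)$, and $(y^*(T)-y_d(T))/\dot e(y^*(T))$ is bounded in $V$. The bound for $u^*$ follows from the optimality condition. ∎

## Appendix B. Proofs of Section 3

### B.1. Product Estimates

**Lemma B.1.** *Let $\tau\in[0,1]$, $\|w\|_{Y_\tau}\le H$, and $F\in C^\infty(\mathbb R)$ with $F(0)=0$. Then $\|F(w)\|_{Y_\tau}\le C(H,F)$, and $\|vw\|_{Y_\tau}\le C\|v\|_{Y_\tau}\|w\|_{Y_\tau}$. For $\tau>0$ we have*
$$\|w'\|_{L^\infty(V)}+\tau^{1/4}\|w'\|_{L^\infty(Q)}+\tau^{7/8}\|w''\|_{L^\infty(L^4)}\le C\|w\|_{Y_\tau}.\tag{B.1}$$

*Proof.* Estimate (B.1) follows from $w'\in W$, from (1.4), and from $\|\cdot\|_4\le C\|\cdot\|^{1/4}\|\cdot\|_V^{3/4}$. The first three time derivatives of $F(w)$ are
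$$\dot F(w)w',\qquad\dot F(w)w''+\ddot F(w)(w')^2,\qquad\dot F(w)w'''+3\ddot F(w)w'w''+F^{(3)}(w)(w')^3 .$$
The coefficients are bounded in $L^\infty(H^2)$, so they act boundedly on $L^2$, $V$, and $D$. The functions $(w')^2$ and $(w')^3$ are bounded in $L^\infty(L^2)$. For $\tau>0$ we also have
$$\|(w')^2\|_{L^\infty(V)}\le C(H)\tau^{-1/4},\qquad\|w'w''\|_{L^\infty(L^2)}\le C(H)\tau^{-3/4}.$$
These bounds control all terms of $\|F(w)\|_{Y_\tau}$. The product estimate follows from $F(s)=s^2$ by polarization and scaling. ∎

### B.2. The Linear Equation

Both the state equation and the time-reversed adjoint equation have the form
$$aw'+A\Lambda_\tau w=f,\qquad w(0)=w_0 .\tag{B.2}$$

**Lemma B.2.** *Let $a_-\le a\le a_+$, $\|a-\dot e(0)\|_{Y_\tau}\le H$, and $\|a(0)\|_{H^2}+\|a'\|_{L^2(V)}\le L$.*

*(a) Every solution $w\in W$ of (B.2) with $w_0=0$ satisfies $\|w(t)\|\le C(H)\int_0^t\|f\|$.*

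*(b) Let $0<\tau\le\tau_1(H,L)$, $f\in X_\tau$, and $w_0,Aw_0\in D$. Then (B.2) has a solution with*
$$\|w\|_{Y_\tau}\le C_1(L)\big(\|f\|_{X_\tau}+\|Aw_0\|_D\big),$$
*where $C_1(L)$ does not depend on $H$.*

*Proof.* (a) Testing with $w=\theta+\tau\theta'$, where $\theta=\Lambda_\tau w$, gives
$$\frac{d}{dt}\Big(\int_\Omega aw^2+\tau\|\theta\|_V^2\Big)\le2\|f\|\|w\|+\|a'\|_\infty\|w\|^2 .$$
Gronwall's lemma proves the claim.

(b) We may assume that $a$ is smooth in time with values in $H^2$. Otherwise we replace it by $\int_0^T\varrho(s)\,a((1-\varepsilon)t+\varepsilon s)\,ds$ with a probability density $\varrho\in C_0^\infty(0,T)$. For small $\varepsilon$ this at most doubles $H$ and $L$, and we can pass to the limit $\varepsilon\to0$.

Write $n_0=\|f\|_{X_\tau}+\|Aw_0\|_D$, $F=f+\tau f'$, and $\mathcal L\phi=\tau(a\phi')'+a\phi'+A\phi$. Applying $1+\tau\partial_t$ shows that (B.2) is equivalent to $\mathcal Lw=F$ with $w(0)=w_0$ and $w'(0)=w_1$. The initial values $w_j$ of the time derivatives are determined by
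$$
\begin{aligned}
a(0)w_1&=f(0)-Aw_0,\\
a(0)w_2&=f'(0)-a'(0)w_1,\\
a(0)w_3&=f''(0)-\tau^{-1}Aw_1-2a'(0)w_2-a''(0)w_1 .
\end{aligned}
$$
The first line gives $\|w_1\|_V+\tau^{1/2}\|w_1\|_D\le C(L)n_0$. The other two lines and (B.1) then give
$$\tau^{1/2}\|w_2\|+\tau\|w_2\|_V+\tau^{3/2}\|w_3\|\le\big(C(L)+C(H,L)\tau^{1/2}\big)n_0 .\tag{B.3}$$
Differentiating $\mathcal Lw=F$ yields
$$\mathcal Lw'=F'-a'w'-\tau(a''w'+a'w''),\tag{B.4}$$
$$\mathcal Lw''=F''-(a''+\tau a''')w'-(2a'+3\tau a'')w''-2\tau a'w''' .\tag{B.5}$$

To construct $w$, we read (B.5) as an equation for $\phi=w''$, with $w'=w_1+\int_0^t\phi$ and initial data $(w_2,w_3)\in V\times L^2(\Omega)$. This is a linear wave equation with bounded lower order and Volterra terms. The Faedo–Galerkin method gives a solution $\phi\in L^\infty(V)\cap W^{1,\infty}(L^2)$, which satisfies the energy identity (cf. [22, Chapter XVIII]). By the choice of $w_1,w_2,w_3$, two integrations give $\mathcal Lw=F$. Equation (B.4) shows that $Aw'\in L^\infty(L^2)$. Hence $n=\|w\|_{Y_\tau}$ is finite.

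For small $\tau$, (B.1) gives $\tau|a'|\le a_-$. Testing with $\phi'$ then yields
$$\tau\|\phi'(t)\|^2+\|\phi(t)\|_V^2+\int_0^t\|\phi'\|^2\le C\Big(\tau\|\phi'(0)\|^2+\|\phi(0)\|_V^2+\int_0^t\|\mathcal L\phi\|^2\Big).$$
We apply this to $\phi=w'$ and $\phi=\tau w''$. The initial terms were estimated above, and $\|F'\|_Q+\tau\|F''\|_Q\le Cn_0$. The term $\|a'w'\|\le C\|a'\|_V\|w'\|_V$ is handled by Gronwall's lemma, with a constant depending only on $L$. By (B.1), the remaining terms satisfy
$$\tau\|a''w'\|_Q+\tau\|a'w''\|_Q+\tau^2\|a'''w'\|_Q+\tau^2\|a'w'''\|_Q\le C(H)\tau^{3/4}n,$$
$$\tau^2\|a''w''\|_Q\le C(H)\tau^{1/4}n .$$
This controls all terms of $n$ that contain $w''$ or $w'''$.

Finally, we insert (B.4) into $Aw'=\mathcal Lw'-\tau aw'''-(a+\tau a')w''$. This controls $\|w'\|_{L^2(D)}$, and hence $\|w\|_{H^1(D)}$. It also controls $\tau^{1/2}\|w'\|_{L^\infty(D)}$, because
$$\tau^{1/2}\|\mathcal Lw'\|_{L^\infty(L^2)}\le Cn_0+C(H)\tau^{1/2}n .$$
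Altogether, $n\le C(L)n_0+C(H,L)\tau^{1/4}(n+n_0)$. For small $\tau$ the claim follows. ∎

### B.3. Proof of Theorem 3.1

*The state.* Let $u\in U_\tau(u^*)$. Starting from $y^{0}=(y^*)^\sharp$, we define $y^{k+1}$ by
$$\dot e(y^k)(y^{k+1})'+A\Lambda_\tau y^{k+1}=Bu-R(y^k),\qquad y^{k+1}(0)=y_0 .$$
Put $L=\|\dot e(y_0)\|_{H^2}+\sup_{\mathcal S}\|\dot e(y^*)'\|_{L^2(V)}+1$, and let $C_B$ bound $B$ on $X_\tau$. Choose $H$ larger than all norms $\|y^*\|_{Y_0}$ and $\|(y^*)^\sharp\|_{Y_\tau}$, and larger than
$$C_1(L)\Big(C_BM+\sup_{\mathcal S}\|R(y^*)\|_Z+2+\|Ay_0\|_D\Big).$$
By Lemma B.1 and (1.4), there is $\delta_0>0$ such that
$$\|y^k\|_{Y_\tau}\le H,\qquad\|y^k-y^*\|_{L^\infty(L^2)}\le\delta_0\tag{B.6}$$
implies $\|\dot e(y^k)-\dot e(y^*)\|_Z+\|R(y^k)-R(y^*)\|_Z\le1$. For small $\tau$, (3.1) and Lemma B.2(b) then give $\|y^{k+1}\|_{Y_\tau}\le H$.

The difference $y^{k+1}-y^*$ solves (B.2) with $a=\dot e(y^k)$, $w_0=0$, and source
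$$B(u-u^*)+A(y^*-\Lambda_\tau y^*)+(\dot e(y^*)-\dot e(y^k))(y^*)'+R(y^*)-R(y^k).$$
By Lemma B.2(a) and (1.5), $d_k(t)=\|y^k(t)-y^*(t)\|$ satisfies
$$d_0\le C_2\tau,\qquad d_{k+1}(t)\le C_2(\delta+\tau)+\int_0^t\nu\,d_k,\qquad\nu=C_2\big(1+\|(y^*)'\|_\infty\big),$$
with $C_2=C_2(H)$. Induction gives $d_k(t)\le C_2(\delta+\tau)\exp\int_0^t\nu$. For small $\delta$ and $\tau$, (B.6) therefore holds for all $k$.

In the same way,
$$\|y^{k+1}(t)-y^k(t)\|^2\le C\int_0^t\|y^k-y^{k-1}\|^2 .$$
Iterating this inequality shows that $(y^k)$ converges in $C([0,T];L^2)$. The limit $y=G_\tau(u)$ solves (2.2) with $f=Bu$ and satisfies $\|y\|_{Y_\tau}\le H$. It is unique by Lemma 2.3(a).

*The adjoint state.* Starting from $p^0=0$, we solve
$$-\dot e(y)(p^{k+1})'+A\Lambda_\tau^*p^{k+1}=y-y_d-\sigma\dot b(y)(I-K)p^k,\qquad p^{k+1}(T)=0 .$$
Lemma B.2 applies after time reversal, with $L=C(H)$. Part (a) shows that $(p^k)$ is uniformly bounded and convergent in $C([0,T];L^2)$, and that (2.4) has at most one solution in $W$. For $n_k=\|p^k\|_{Y_\tau}$, part (b), Lemma B.1, (1.4), and (3.1) give
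$$n_{k+1}\le C\big(1+n_k^{3/4}+\tau^{1/2}n_k\big).$$
For small $\tau$ this implies $n_{k+1}\le C+\frac12n_k$. Hence the limit $P_\tau(u)$ is bounded in $Y_\tau$, and we enlarge $H$ in the statement accordingly. The continuity of $G_\tau$ and $P_\tau$ follows from these bounds, compactness, and uniqueness.

*Comparison with the heat equation.* Put $\bar y=G_\tau(u)$, $\bar p=P_\tau(u)$, $y=G_0(\tilde u)$, $z=y-\bar y$, and $\varepsilon=\tau+\|u-\tilde u\|_Q$. By (1.5), the function $g=B(\tilde u-u)-A(\bar y-\Lambda_\tau\bar y)$ satisfies $\|g\|_Q\le C\varepsilon$. Lemma 2.3(a) with zero delay gives $\mathcal D(z)\le C\varepsilon^2$. With the mean value $\beta$ of $\dot b$ between $\bar y$ and $y$, we have
$$\dot e(y)z'+Az+\sigma(I-K)(\beta z)=g-(\dot e(y)-\dot e(\bar y))\bar y' .$$
Since $\bar y'$ is bounded in $L^2(L^\infty)$, the right-hand side is $O(\varepsilon)$ in $L^2(Q)$. Lemma 2.4 gives $\|z\|_W\le C\varepsilon$.

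Finally, $w=P_0(\tilde u)-\bar p$ vanishes at $t=T$ and solves
$$
\begin{aligned}
-\dot e(y)w'+Aw+\sigma\dot b(y)(I-K)w={}&z+(\dot e(y)-\dot e(\bar y))\bar p'-A(\bar p-\Lambda_\tau^*\bar p)\\
&-\sigma(\dot b(y)-\dot b(\bar y))(I-K)\bar p .
\end{aligned}
$$
We have $\|\dot b(y)-\dot b(\bar y)\|\le C(1+\|y\|_6^2)\|z\|_6$. Hence the right-hand side is again $O(\varepsilon)$ in $L^2(Q)$, and Lemma 2.4 proves (3.3). ∎

## References

[1] C. Cattaneo, Sur une forme de l'équation de la chaleur éliminant le paradoxe d'une propagation instantanée, C. R. Acad. Sci. Paris 247 (1958) 431–433.

[2] M. Andres, R. Pinnau, The Cattaneo model for laser-induced thermotherapy: identification of the blood-perfusion rate, in: Modeling, Simulation and Optimization in the Health- and Energy-Sector, Springer, 2022.

[3] S. Blauth, R. Pinnau, M. Andres, C. Totzeck, Asymptotic analysis for optimal control of the Cattaneo model, J. Math. Anal. Appl. 527 (2023) 127375.

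[4] J.-L. Lions, Control of Distributed Singular Systems, Gauthier-Villars, 1985.

[5] S. Ulbrich, A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms, SIAM J. Control Optim. 41 (2002) 740–797.

[6] A. Bressan, W. Shen, Optimality conditions for solutions to hyperbolic balance laws, Contemp. Math. 426 (2007) 129–152.

[7] A. Bressan, K. T. Nguyen, Generic solutions to controlled balance laws, arXiv:2410.20032.

[8] P. Colli, E. Rocca, J. Sprekels, Asymptotic analysis of an optimal control problem for a phase field tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2610.04380.

[9] I. Benabbas, B. Said-Houari, The Westervelt–Pennes–Cattaneo model: local well-posedness and singular limit for vanishing relaxation time, arXiv:2304.02881.

[10] E. Casas, D. Wachsmuth, A note on existence of solutions to control problems of semilinear partial differential equations, SIAM J. Control Optim. 61 (2023) 1095–1112.

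[11] C. M. Dafermos, The second law of thermodynamics and stability, Arch. Ration. Mech. Anal. 70 (1979) 167–179.

[12] R. J. DiPerna, Uniqueness of solutions to hyperbolic conservation laws, Indiana Univ. Math. J. 28 (1979) 137–188.

[13] C. Lattanzio, A. E. Tzavaras, Relative entropy in diffusive relaxation, SIAM J. Math. Anal. 45 (2013) 1563–1584.

[14] C. M. Dafermos, W. J. Hrusa, Energy methods for quasilinear hyperbolic initial-boundary value problems. Applications to elastodynamics, Arch. Ration. Mech. Anal. 87 (1985) 267–292.

[15] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

[16] D. Drusvyatskiy, A. S. Lewis, Generic nondegeneracy in convex optimization, Proc. Amer. Math. Soc. 139 (2011) 2519–2527.

[17] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.

[18] H. W. Alt, S. Luckhaus, Quasilinear elliptic-parabolic differential equations, Math. Z. 183 (1983) 311–341.

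[19] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., 1968.

[20] D. Lamberton, Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$, J. Funct. Anal. 72 (1987) 252–262.

[21] J. Prüss, R. Schnaubelt, Solvability and maximal regularity of parabolic evolution equations with coefficients continuous in time, J. Math. Anal. Appl. 256 (2001) 405–430.

[22] R. Dautray, J.-L. Lions, Mathematical Analysis and Numerical Methods for Science and Technology, Vol. 5, Springer, 1992.
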